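# On the Number of Linear Pieces Needed to Solve Chance-Constrained Models with Gaussian Mixture Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs over a polytope in $\mathbb R^n$ with one chance constraint whose coefficients follow a $K$-component Gaussian mixture. Dey, Mehrotra and Subramanyam solve these problems using piecewise linear bounds on the normal distribution function. We ask how many pieces a fixed instance needs for an optimality gap $\varepsilon\to0$ when the breakpoints may be tailored to it. We assume positive definite covariances, a satisfaction probability $\theta>1/2$, a chance constraint that affects the optimal value, and a constraint qualification. Then $O(\varepsilon^{-1/2})$ pieces suffice. We show that, for given mixture weights, some instance needs this many if and only if a subset-sum condition holds: two disjoint nonempty groups of components have equal weight, and together with one further component they weigh less than $2(1-\theta)$. For all other weights, every instance has finitely many optimal risk allocations, and the exponent is below $1/2$ by a margin depending only on $n$ and $K$. For $K\ge2$ and $n\ge7$ this margin is at most $1/(n-4)$, and for two components the worst exponent is $1/2-\Theta(1/n)$. The main tool is a functional transcendence argument for the normal distribution function.

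## 1. Introduction

A chance constraint requires an inequality with random coefficients to hold with a prescribed probability. We consider

$$Z^\star:=\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad p(x):=\mathbb P[\xi^\top x\le b]\ge\theta, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a polytope and $\xi$ has the distribution $\sum_{k=1}^Kw_k\mathcal N(\mu_k,\Sigma_k)$. The weights are positive and sum to one, and all data are real numbers. For positive definite covariances and $x\ne0$,

$$p(x)=\sum_{k=1}^Kw_k\Phi(z_k(x)),\qquad z_k(x):=\frac{b-\mu_k^\top x}{\sigma_k(x)},\qquad \sigma_k(x):=\sqrt{x^\top\Sigma_kx},$$

where $\Phi$ is the standard normal distribution function. The vector $z(x)$ determines how the violation probability is shared among the components. We call it the *risk allocation* of $x$.

Throughout, an *instance* is a problem (1) that satisfies the following assumptions.

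**Assumption 1.** Every $\Sigma_k$ is positive definite, $1/2<\theta<1$, and $0\notin\mathcal X$ if $b=0$.

**Assumption 2.** Problem (1) is feasible and $Z^\star>\min_{x\in\mathcal X}c^\top x$.

**Assumption 3.** For every optimal solution $x^\star$ there is $y\in\mathcal X$ with $\nabla p(x^\star)^\top(y-x^\star)>0$.

Assumption 2 says that the chance constraint affects the optimal value. It is then active at every optimal solution, so Assumption 3 follows from the linear independence constraint qualification (LICQ).

Dey, Mehrotra and Subramanyam [7] replace $\Phi$ by a piecewise linear (PWL) upper bound $\bar\Phi$. It consists of chords on the negative axis, tangents on the positive axis, and constants in the tails. This gives their outer model PWL-O, and a similar lower bound gives their inner model PWL-I. They prove that $O(\sqrt{\ln(1/\tau)/\tau})$ pieces approximate $\Phi$ within $\tau$. Under LICQ, they also prove that any optimality gap is reached for some unspecified $\tau$.

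To solve a given instance, however, $\Phi$ need not be approximated well everywhere. To find the limit of the approach, we allow arbitrary PWL functions $\Psi_k\ge\Phi$. They may be discontinuous, may differ between components, and may be chosen with full knowledge of the instance. Put

$$Z(\Psi):=\inf\Big\{c^\top x:\ x\in\mathcal X\setminus\{0\},\ \sum_kw_k\Psi_k(z_k(x))\ge\theta\Big\}. \tag{2}$$

**Definition 1.** $N(\varepsilon)$ is the least $N$ for which there are PWL functions $\Psi_k\ge\Phi$, each with at most $N$ pieces, such that $Z(\Psi)\ge Z^\star-\varepsilon$.

*Remark.* Only the outer model matters for this count. The inner model becomes exact once the $K$ numbers $z_k(x^\star)$ of one optimal solution are breakpoints.

### 1.1. Contributions

Every instance has a rational *exponent* $\gamma\in[0,1/2]$ such that $N(\varepsilon)=\Theta(\varepsilon^{-\gamma})$ if $\gamma>0$, and $N(\varepsilon)=O(\ln(1/\varepsilon))$ if $\gamma=0$ (Proposition 1). The question is how large $\gamma$ can be. The answer depends on an arithmetic property of the weights. Write $w(S):=\sum_{k\in S}w_k$.

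**Definition 2.** The pair $(w,\theta)$ is *balanced* if there are disjoint nonempty index sets $S,T$ and an index $j\notin S\cup T$ such that

$$w(S)=w(T)\qquad\text{and}\qquad w(S)+w(T)+w_j<2(1-\theta).$$

We prove the following.

1. If $(w,\theta)$ is not balanced, every instance has only finitely many optimal risk allocations (Theorem 1). No genericity of the means, covariances, objective or polytope is needed.
2. An instance with $\gamma=1/2$ exists if and only if $(w,\theta)$ is balanced, and four variables then suffice. Otherwise $\gamma\le\gamma_0(n,K)<1/2$ (Theorem 2).
3. For every $(w,\theta)$ with $K\ge2$ and every $n\ge7$, some instance has $\gamma\ge1/2-1/(n-4)$. For $K=2$, the largest exponent in dimension $n$ is $1/2-\Theta(1/n)$ (Theorem 3).

For example, equal weights are balanced exactly when $K>3/(2(1-\theta))$. At $\theta=0.95$, order $\varepsilon^{-1/2}$ pieces can therefore be necessary with 31 equally weighted components, but never with 30. Among the weights and probabilities tested in [7], only the unequal 15-component weights at $\theta=0.95$ are balanced.

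These results concern a fixed instance as $\varepsilon\to0$. They count linear pieces and are not statements about solution time.

### 1.2. Notation

The standard normal density is $\phi$, and $[K]:=\{1,\dots,K\}$. The letters $a$ and $C$ denote positive constants that may change between occurrences. These constants, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance. The exception is asymptotic notation in $n$, where the constants are absolute.

## 2. Related Literature

Hu, Sun and Zhu [14] solve Gaussian mixture chance constraints by spatial branch-and-bound. Fathabad et al. [12] combine PWL approximations of $\Phi$ with conic programming for proportional covariances. The closest work is [7], whose breakpoint bound is used again for a distributionally robust model in [6]. For uniform approximation of a smooth function $f$, the number of pieces is known to be governed by $\tau^{-1/2}\int|f''|^{1/2}$ [13]. We therefore do not regard the removal of the logarithm in [7] as a contribution. Lower bounds for uniform approximation do not give lower bounds on $N(\varepsilon)$.

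Refining a PWL relaxation at its current solution is an established technique [5, 15], and we use it in Proposition 1. It is also known that the cost of certifying optimality depends on the growth of the objective near its minimizers, as in the cluster problem [10] and in Lipschitz optimization [3]. Proposition 1 applies this principle. Our contribution is to determine how flat that growth can be under a Gaussian mixture.

In 2026, Wang used Ax's functional transcendence theorem [2] to show that a homoscedastic Gaussian mixture *density* has finitely many critical points. Améndola and Rodriguez [1] and Okuno [16] describe that result and extend it to general covariances. Our function $p$ involves the antiderivative $\Phi$ at algebraic arguments, and it can have curves of maximizers. Lemma 2 constrains these curves. Its proof uses Ax's method of invariant differential forms, together with structure equations of the kind used by Blázquez-Sanz, Casale, Freitag and Nagloo [4].

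## 3. The Exponent of an Instance

We call a set or function *definable* if it is first-order definable from the ordered real field and restrictions of analytic functions to compact boxes. We use three standard facts [8, 9].

- **(T1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A definable map onto an interval has a definable right inverse that is analytic outside a finite set. If the map is semialgebraic, the right inverse can be taken semialgebraic.
- **(T3)** A bounded definable function of $h>0$ is given, for small $h$, by a convergent power series in $h^{1/m}$ for some positive integer $m$.

Define

$$\mathcal X_\star:=\{x\in\mathcal X:c^\top x\le Z^\star\},\qquad \mathcal Y:=\{x\in\mathcal X_\star:\mu_k^\top x\le b\text{ for some }k\},$$

and let $x^\circ$ minimize $c^\top x$ over $\mathcal X$.

**Lemma 1.** *We have $p\le\theta$ on $\mathcal X_\star$, with equality exactly at the optimal solutions. The compact set $\mathcal Y$ does not contain $0$, and it coincides with $\mathcal X_\star$ near every point of $\mathcal X_\star$ where $p>1/2$. Moreover,*

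$$Z^\star-c^\top x\le C(\theta-p(x))\qquad\text{for all }x\in\mathcal Y. \tag{3}$$

*Proof.* See Appendix A.

For $s\in z_k(\mathcal Y)$, let

$$g_k(s):=\min\{\theta-p(x):x\in\mathcal Y,\ z_k(x)=s\}. \tag{4}$$

This function measures how much error the outer model can tolerate at $s$. It is definable, nonnegative and lower semicontinuous on its compact domain. Its zeros are the values of $z_k$ at optimal solutions.

If some $g_k$ has infinitely many zeros, set $\gamma:=1/2$.

Otherwise, consider a zero $s^\star$ of some $g_k$ and one side of it. By (T1) and (T3), either $g_k$ is undefined on that side near $s^\star$, or $g_k(s)\sim a|s-s^\star|^\omega$ there for a rational $\omega\ge0$. We call $\omega$ an *order* at $s^\star$. Let $\nu(s^\star)=2$ if $s^\star\ne0$, and let $\nu(0)=3$, which accounts for $\Phi''(0)=0$. Set

$$\gamma:=\max\Big\{\frac12-\frac{\nu(s^\star)}{2\omega}\Big\}. \tag{5}$$

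The maximum is over all $k$, all zeros $s^\star$ of $g_k$, and all orders $\omega>\nu(s^\star)$. It is $0$ if there is no such order.

**Proposition 1.** *If $\gamma>0$, then $N(\varepsilon)=\Theta(\varepsilon^{-\gamma})$. If $\gamma=0$, then $N(\varepsilon)=O(\ln(1/\varepsilon))$. The upper bounds are achieved by PWL-O with breakpoints obtained by bisection.*

*Proof.* See Appendix A.

**Proposition 2.** *For fixed $n$ and $K$, only finitely many exponents occur.*

*Proof.* The set $\mathcal Y$ is a finite union of polytopes. Hence it is a finite union of sets $\Delta\not\ni0$, each the convex hull of $n+1$ points. Define $g_k^\Delta$ by (4) with $\Delta$ in place of $\mathcal Y$. By (T1), on a small one-sided neighborhood of a zero where it is defined, $g_k$ equals one of the $g_k^\Delta$. For every order $\omega$, the number $2^\omega$ is therefore of the form

$$\lim_{h\downarrow0}\ g_k^\Delta(s^\star\pm2h)\big/g_k^\Delta(s^\star\pm h).$$

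Consider all finite limits of this form as $k$, the sign, $s^\star$, $\Delta$ and the data $(w,\mu,\Sigma,b,\theta)$ vary. By (T3), this set lies in $\{2^\omega:\omega\in\mathbb Q\}$, so it is countable. It is also first-order definable from the real field and the unrestricted function $\Phi$. Since $\Phi$ is Pfaffian, Wilkie's theorem [17] says that every such subset of $\mathbb R$ is a finite union of points and intervals. The set is therefore finite. ∎

## 4. Largest Possible Exponents

### 4.1. Finiteness of the Optimal Risk Allocations

Let $\mathcal M$ be the field of quotients of real analytic functions on an open interval. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. It is spanned by symbols $df$, subject only to $\mathbb R$-linearity and the product rule. The elements $df$ and $dg$ are linearly dependent over $\mathcal M$ if and only if $f$ and $g$ are algebraically dependent over $\mathbb R$ [11, Theorem 16.14].

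The chain rule holds in $\Omega$ for algebraic functions but not for transcendental ones. For example, if $u$ is a nonconstant analytic function, then $u$ and $e^u$ are algebraically independent, and so are $u$ and $\phi(u)$. The hypothesis of the next lemma is therefore much stronger than the constancy of $\sum_kw_k\Phi(z_k)$.

**Lemma 2.** *Let $z_1,\dots,z_m$ be nonconstant analytic functions on an interval, and let $w\in\mathbb R^m$. If $\sum_kw_k\phi(z_k)\,dz_k=0$ in $\Omega$, then for every $j$,*

$$\sum_{k:\ z_k\equiv z_j}w_k=\sum_{k:\ z_k\equiv-z_j}w_k.$$

*Proof.* **Step 1: invariant forms.** Put $E_k=\phi(z_k)$, $F_k=\Phi(z_k)$, and

$$\alpha_k=\frac{dE_k}{E_k}+z_k\,dz_k,\qquad \eta_k=dF_k-E_k\,dz_k-F_k\alpha_k.$$

We have $\alpha_k\ne0$, since $z_k$ and $E_k$ are algebraically independent. Exterior differentiation gives

$$d\alpha_k=0,\qquad d\eta_k=-E_k\,\alpha_k\wedge dz_k+\alpha_k\wedge dF_k=\alpha_k\wedge\eta_k. \tag{6}$$

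Let $\iota$ be contraction with the ordinary derivative, so that $\iota(df)=f'$. The Lie derivative $\mathcal L=\iota d+d\iota$ satisfies $\mathcal L(f\beta)=f'\beta+f\mathcal L\beta$. We have $\iota\alpha_k=\iota\eta_k=0$, so (6) gives $\mathcal L\alpha_k=\mathcal L\eta_k=0$.

Let $\mathcal A$ be the $\mathcal M$-span of the $\alpha_k$, and choose a basis $\beta_1,\dots,\beta_r$ from among them. Then $\mathcal L(\sum_if_i\beta_i)=\sum_if_i'\beta_i$. An element of $\mathcal A$ that is annihilated by $\mathcal L$ thus has constant coefficients, and in particular is closed. We may write $\alpha_k=\sum_ia_{ki}\beta_i$ with $a_{ki}\in\mathbb R$.

**Step 2: separating the indices.** Let $V=\{v\in\mathbb R^m:\sum_kv_k\eta_k\in\mathcal A\}$. Applying $\iota$ to the hypothesis shows that $\sum_kw_kF_k$ is constant. Hence $\sum_kw_k\eta_k=-\sum_kw_kF_k\alpha_k$, and $w\in V$.

For $v\in V$, the form $\sum_kv_k\eta_k$ is closed by Step 1. By (6),

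$$\sum_i\beta_i\wedge\sum_ka_{ki}v_k\eta_k=0.$$

Fix $i$ and take the wedge product with all $\beta_l$, $l\ne i$. This gives $\beta_1\wedge\dots\wedge\beta_r\wedge\sum_ka_{ki}v_k\eta_k=0$, that is, $(a_{ki}v_k)_k\in V$.

Consequently $(P(a_{k1},\dots,a_{kr})\,w_k)_k\in V$ for every real polynomial $P$. Let $J=\{k:\alpha_k=\alpha_j\}$. Choose $P$ by interpolation so that this factor is $1$ for $k\in J$ and $0$ otherwise. Then $\eta:=\sum_{k\in J}w_k\eta_k$ lies in $\mathcal A$ and is closed. Thus $\alpha_j\wedge\eta=d\eta=0$, and $\eta=\lambda\alpha_j$ for some $\lambda\in\mathcal M$. Applying $\mathcal L$ shows that $\lambda$ is constant.

**Step 3: an algebraic function.** For $k\in J$, put $u=(z_k^2-z_j^2)/2$. Then $0=\alpha_j-\alpha_k=e^{-u}d(e^u)-du$, so $u$ is constant. Hence $z_k^2=z_j^2+\kappa_k$ for a constant $\kappa_k$, and $dz_k\in\mathcal M\,dz_j$.

Put $H=\lambda+\sum_{k\in J}w_kF_k$. The equation $\eta=\lambda\alpha_j$ reads $dH-H\alpha_j=\sum_{k\in J}w_kE_k\,dz_k$. Therefore

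$$d(H/E_j)=\frac{dH-H\alpha_j+Hz_j\,dz_j}{E_j}\in\mathcal M\,dz_j.$$

It follows that $H/E_j$ is an algebraic function of $s=z_j^2$.

**Step 4: analytic continuation.** Restrict to a subinterval on which $s$ is a coordinate and no $z_k$ vanishes. Let $c_\kappa$ be the sum of $w_k\operatorname{sign}(z_k)$ over $k\in J$ with $\kappa_k=\kappa$. By Step 3, for some constant $\lambda_0$ the function

$$e^{s/2}\Big[\lambda_0+\sum_\kappa c_\kappa\big(\Phi(\sqrt{s+\kappa})-\tfrac12\big)\Big]$$

is algebraic. Now $\Phi(\sqrt s)-\frac12$ is $\sqrt s$ times an entire function of $s$. Continue analytically along a loop that winds once around $0$ and around no other point $-\kappa$. This changes the sign of the term with $\kappa=0$ and leaves the other terms unchanged.

The continued function is again algebraic. So is the difference of the two functions, which is $2c_0e^{s/2}(\Phi(\sqrt s)-\frac12)$. An algebraic function grows at most polynomially as $s\to+\infty$, so $c_0=0$. This is the assertion. ∎

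We also need a classical fact about exponentials.

**Lemma 3.** *Let $f_i,u_i$ be analytic algebraic functions on an interval, with $u_i-u_l$ nonconstant for $i\ne l$. If $\sum_if_ie^{u_i}=0$, then every $f_i=0$.*

*Proof.* Take a nontrivial relation with the fewest terms. It has at least two. Divide by the first term and differentiate. The result is a shorter relation, so every remaining quotient $(f_i/f_1)e^{u_i-u_1}$ is constant. Then $u_i-u_1$ and its exponential are both algebraic functions, and so they are algebraically dependent. This is a contradiction. ∎

**Theorem 1.** *If $(w,\theta)$ is not balanced, then $z$ takes only finitely many values on the optimal set of any instance.*

*Proof.* Suppose that $z$ takes infinitely many values on the optimal set. By (T1) and (T2), there is an analytic arc $x(t)$ of optimal solutions on which some $z_k$ is nonconstant. After shrinking the arc, it lies in the relative interior of one face $\mathcal F$ of $\mathcal X_\star$. By Lemma 1, its points maximize $p$ over $\mathcal F$. Along the arc we therefore have

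$$\sum_kw_k\phi(z_k)\,\nabla z_k^\top v=0\qquad\text{for all }v\text{ parallel to }\mathcal F. \tag{7}$$

**Step 1: the varying components cancel.** Write $x(t)=x(t_0)+\sum_iy_i(t)v_i$, where the $v_i$ form a basis of the vectors parallel to $\mathcal F$. Since $z_k$ is an algebraic function of $x$, we have $dz_k=\sum_i(\nabla z_k^\top v_i)\,dy_i$ in $\Omega$. Thus (7) gives $\sum_kw_k\phi(z_k)\,dz_k=0$.

Let $R$ be the set of indices for which $z_k$ is constant on the arc, so that $dz_k=0$. Apply Lemma 2 to the other indices. They fall into classes under the relation $z_k\equiv\pm z_l$, and the two signs carry equal weight within each class. Let $S$ collect one sign from each class, and let $T$ collect the other. Then $w(S)=w(T)>0$. Since $\Phi(z)+\Phi(-z)=1$,

$$\theta=w(S)+\sum_{k\in R}w_k\Phi(z_k). \tag{8}$$

**Step 2: the arc can be taken algebraic.** Let $W$ be the set of nonzero points in the relative interior of $\mathcal F$ that satisfy all the relations $z_k=\pm z_l$ and $z_k=\text{constant}$ that hold on the arc. The calculation behind (8) shows that $p=\theta$ on $W$. So $W$ is a semialgebraic set of optimal solutions, and it contains the arc.

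By (T2), $W$ contains a semialgebraic analytic arc on which some $z_k$ is nonconstant. Replace $x(t)$ by this arc, and apply Step 1 again to define $R,S,T$.

**Step 3: some constant component has $z_j\le0$.** By (8),

$$\theta-\tfrac12=\sum_{k\in R}w_k\big(\Phi(z_k)-\tfrac12\big).$$

Hence $z_l>0$ for some $l\in R$. Suppose that $z_k>0$ for all $k\in R$. For such $k$, differentiating $b-\mu_k^\top x(t)=z_k\sigma_k(x(t))$ twice gives

$$\nabla z_k^\top x''=\frac{z_k}{\sigma_k}\,x'^\top\nabla^2\sigma_k\,x'\ \ge0. \tag{9}$$

Since $\Sigma_k$ is positive definite, equality holds only when $x'$ is a multiple of $x$.

Now put $v=x''$ in (7). The functions $z_k$ and $\nabla z_k^\top x''$ are algebraic in $t$. Group the terms whose exponents $-z_k^2/2$ differ by constants. By Lemma 3, the terms with $k\in R$ sum to zero on their own. Thus equality holds in (9) for all $t$, and $x(t)=\rho(t)x(t_0)$ for a nonconstant function $\rho>0$. For every $k\in[K]$,

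$$z_k(x(t))=\frac{b/\rho(t)-\mu_k^\top x(t_0)}{\sigma_k(x(t_0))}.$$

These functions are all constant if $b=0$, and none is constant if $b\ne0$. This is impossible because both $R$ and $S$ are nonempty.

So $z_j\le0$ for some $j\in R$. Since $l\ne j$, equation (8) gives

$$1-\theta=w(S)+\sum_{k\in R}w_k(1-\Phi(z_k))>w(S)+\frac{w_j}2.$$

Therefore $(w,\theta)$ is balanced. ∎

### 4.2. When the Square-Root Rate Is Necessary

Both of our constructions have $b=0$ and a coordinate $x_0$ fixed at one. The next lemma turns a local maximum of $p$ into an instance.

**Lemma 4.** *Let $b=0$, let $1/2<\theta<1$, and let the covariances be positive definite. Suppose that $p$, restricted to $\{x_0=1\}$, has a local maximum of value $\theta$ at $\bar x$. Append a variable $y$ and extend the mixture so that*

$$z_k(x,y)=\frac{y-\mu_k^\top x}{\sqrt{\sigma_k(x)^2+y^2}}.$$

*Minimize $y$ over a sufficiently small box in $\{x_0=1\}$ centered at $(\bar x,0)$, subject to $p(x,y)\ge\theta$. This is an instance with $Z^\star=0$ that satisfies LICQ at all optimal solutions. On the box,*

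$$\theta-p(x,y)\ge\theta-p(x)+a|y|\qquad\text{for }y\le0. \tag{10}$$

*Proof.* The new random coefficient has mean $-1$ and unit variance, and it is independent of the others. At $y=0$ we have $p(x,0)=p(x)$ and $\partial p/\partial y=\sum_kw_k\phi(z_k)/\sigma_k>0$. Choose the box so that $\partial p/\partial y\ge a$ and $p(x)\le\theta$ throughout. This gives (10), $Z^\star=0$ and Assumption 2.

At an optimal solution, the active linear constraints involve distinct coordinates other than $y$, while $\partial p/\partial y>0$. So LICQ holds. ∎

These instances remain feasible when $\theta$ is increased slightly. They therefore satisfy all the assumptions of the optimality theorem in [7].

**Theorem 2.** *Fix the weights $w$ and $\theta\in(1/2,1)$.*

*(a) If $(w,\theta)$ is balanced, there is an instance with $n=4$ and $N(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

*(b) Otherwise, every instance has $N(\varepsilon)=O(\varepsilon^{-\gamma_0})$, where $\gamma_0<1/2$ depends only on $n$ and $K$.*

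*Proof.* In case (b), Theorem 1 and (5) give $\gamma<1/2$. The claim follows from Propositions 1 and 2.

For (a), take $S,T,j$ from Definition 2, and let $R$ contain the remaining indices. Then $w(R)>2\theta-1$. For small $B>0$, there is thus a unique $A>0$ with

$$w(R)\big(\Phi(A)-\tfrac12\big)=\theta-\tfrac12+w_j\big(\Phi(B)-\tfrac12\big).$$

As $B\to0$, $A$ tends to a finite positive limit, and

$$\lambda:=\frac{w_jB\phi(B)}{2w(R)A\phi(A)}\to0.$$

Use the variables $x=(x_0,x_1,x_2)$, and choose the means and covariances so that

$$z_k=\frac{x_2}{\|x\|}\ \ (k\in S),\qquad z_k=-\frac{x_2}{\|x\|}\ \ (k\in T),$$

$$z_j=\frac{-Bx_0}{\sqrt{\|x\|^2/2}},\qquad z_k=\frac{Ax_0}{\sqrt{(1-\lambda)x_0^2+\lambda(x_1^2+x_2^2)}}\ \ (k\in R).$$

The covariances are positive definite for small $B$. On $\{x_0=1\}$, put $q=x_1^2+x_2^2-1$. Then

$$p=\psi(q):=w(S)+w_j\Phi\Big(\frac{-B}{\sqrt{1+q/2}}\Big)+w(R)\,\Phi\Big(\frac{A}{\sqrt{1+\lambda q}}\Big).$$

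The first two derivatives of $v\mapsto\Phi(z/\sqrt v)$ at $v=1$ are $-z\phi(z)/2$ and $z\phi(z)(3-z^2)/4$. Hence $\psi(0)=\theta$, $\psi'(0)=0$, and for small $B$,

$$\psi''(0)=\frac{w_jB\phi(B)}{16}\big[2\lambda(3-A^2)-(3-B^2)\big]<0.$$

So $p$ has a local maximum of value $\theta$ at every point of the circle $q=0$. Apply Lemma 4 at $\bar x=(1,1,0)$. The optimal set contains an arc of this circle, and on it $z_k=x_2/\sqrt2$ varies for $k\in S$. Thus $\gamma=1/2$, and Proposition 1 applies. ∎

### 4.3. Dependence on the Dimension

We now show that, for $K\ge2$, the saving in Theorem 2(b) shrinks with the dimension for every choice of weights.

**Theorem 3.** *Fix $\theta\in(1/2,1)$ and weights $w$ with $K\ge2$.*

*(a) For every integer $r\ge2$, there is an instance with $n=2r+3$ and a unique optimal solution such that*

$$N(\varepsilon)=\Theta\big(\varepsilon^{-1/2+1/(2r)}\big).$$

*(b) If $K=2$, every instance has $\gamma\le1/2-1/(C_0n)$, where $C_0$ is an absolute constant.*

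For even $n$ we can append a variable fixed at zero. Part (a) thus gives $\gamma\ge1/2-1/(n-4)$ for some instance in every dimension $n\ge7$.

*Proof.* Part (b) is proved in Appendix A. For (a), we perturb a degenerate mixture for which $p$ is locally constant, and tune the perturbation so that the maximum is flat along a curve.

Use the variables $x=(x_0,t,v_1,\dots,v_r)$, where $v_i\in\mathbb R^2$. For parameters $\pi=(a_0,a_1,\dots,a_r,e_1,\dots,e_r)\in\mathbb R^{2r+1}$, define

$$Q_1=\sum_{i=1}^r\|v_i-(a_ix_0,\ t+e_ix_0)\|^2-a_0x_0^2,\qquad Q_2=\sum_{i=1}^ri^2\|v_i\|^2.$$

Let $\pi^0$ be given by $a_0=\sum_ii^2$, $a_i=i$ and $e_i=0$. With $\bar z=\Phi^{-1}(\theta)>0$, choose the mixture so that

$$z_1=\frac{\bar z\,x_0}{\sqrt{x_0^2+\delta Q_1/w_1+\delta^2\|x\|^2}},\qquad z_k=\frac{\bar z\,t}{\sqrt{t^2+\delta Q_2/(1-w_1)+k\delta^2\|x\|^2}}\quad(k\ge2).$$

The covariances are positive definite for small $\delta>0$ and $\pi$ near $\pi^0$.

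Fix $x_0=1$ and let $t$ be near $1$. At $\delta=0$ we have $p\equiv\theta$. Therefore

$$G:=\frac{2(\theta-p)}{\delta\,\bar z\,\phi(\bar z)}$$

extends to an analytic function of $(\delta,\pi,t,v)$ across $\delta=0$, where it equals $Q_1+Q_2/t^2$. This is a strictly convex quadratic in $v$, with minimizer $v_i=\frac{t^2}{t^2+i^2}(a_i,\,t+e_i)$.

By the implicit function theorem, there is an analytic local minimizer $v(\delta,\pi,t)$ for $(\delta,\pi,t)$ near $(0,\pi^0,1)$. Let $f(\delta,\pi,t)$ be its value. Locally,

$$G\ge f(\delta,\pi,t)+a\|v-v(\delta,\pi,t)\|^2. \tag{11}$$

At $\delta=0$,

$$f(0,\pi,t)=\sum_{i=1}^ri^2\,\frac{a_i^2+(t+e_i)^2}{t^2+i^2}-a_0,$$

and this vanishes for all $t$ when $\pi=\pi^0$. Its partial derivatives in $\pi$ at $\pi^0$ are nonzero multiples of

$$1,\qquad\frac1{t^2+i^2},\qquad\frac t{t^2+i^2}\qquad(i=1,\dots,r).$$

A nontrivial linear combination of these functions equals $P(t)/\prod_i(t^2+i^2)$ for a nonzero polynomial $P$ of degree at most $2r$. It cannot vanish to order $2r+1$ at $t=1$. Hence the map from $\pi$ to the Taylor coefficients of $f$ of orders $0,\dots,2r$ at $t=1$ has an invertible Jacobian at $(0,\pi^0)$.

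The implicit function theorem now gives $\pi(\delta)=\pi^0+O(\delta)$ such that

$$f(\delta,\pi(\delta),t)=\delta(t-1)^{2r}+O(|t-1|^{2r+1}). \tag{12}$$

It remains to check that $z_1$ varies along the curve $v=v(\delta,\pi(\delta),t)$. For $\delta=0$, we have $Q_1=\sum_ii^4/(t^2+i^2)-a_0$ on this curve. Thus, for small $\delta>0$,

$$\frac{dz_1}{dt}\Big|_{t=1}=\frac{\delta\bar z}{w_1}\sum_{i=1}^r\frac{i^4}{(1+i^2)^2}+O(\delta^2)\ne0. \tag{13}$$

Fix such a $\delta$. By (11) and (12), Lemma 4 applies at the point of the curve with $t=1$. By (10)–(12), the resulting instance has a unique optimal solution, and on $\mathcal Y$ the deficit $\theta-p$ is at least a constant times the $2r$-th power of the distance to it. The $z_k$ are Lipschitz on the box, so every order is at most $2r$.

By (12) and (13), $g_1(s)=O(|s-s^\star|^{2r})$ near its zero $s^\star$, and $s^\star>0$. Hence $\gamma=1/2-1/(2r)$, and Proposition 1 completes the proof. ∎

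## 5. Conclusion

We identified the limits of breakpoint selection in the method of [7] under Assumptions 1–3. For balanced weights, there are four-variable instances on which no choice of breakpoints improves on order $\varepsilon^{-1/2}$ pieces. For all other weights, a power of $\varepsilon$ can be saved on every instance, because the optimal risk allocations cannot form a curve. With two components, the saving in the worst exponent is of order $1/n$.

For $K\ge3$, our proof gives no explicit value of $\gamma_0(n,K)$. Finding one remains open, as does the extension to several chance constraints.

## References

[1] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

[3] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems* 34, 2021.

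[4] D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

[5] R. Burlacu, B. Geißler and L. Schewe. Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. *Optimization Methods and Software* 35, 2020.

[6] S. Dey and S. Mehrotra. Robust chance-constrained optimization using a continuous parameter space Wasserstein-2 ambiguity set of Gaussian mixtures. arXiv:2607.17018, 2026.

[7] S. Dey, S. Mehrotra and A. Subramanyam. On solving chance-constrained models with Gaussian mixture distribution. arXiv:2511.16960, 2025.

[8] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society* 15, 1986.

[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84, 1996.

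[10] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization* 5, 1994.

[11] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[12] A. M. Fathabad, J. Cheng, K. Pan and B. Yang. Asymptotically tight conic approximations for chance-constrained AC optimal power flow. *European Journal of Operational Research* 305, 2023.

[13] C. L. Frenzen, T. Sasao and J. T. Butler. On the number of segments needed in a piecewise linear approximation. *Journal of Computational and Applied Mathematics* 234, 2010.

[14] Z. Hu, W. Sun and S. Zhu. Chance constrained programs with Gaussian mixture models. *IISE Transactions* 54, 2022.

[15] S. Leyffer, A. Sartenaer and E. Wanufelle. Branch-and-refine for mixed-integer nonconvex global optimization. Preprint ANL/MCS-P1547-0908, Argonne National Laboratory, 2008.

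[16] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[17] A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica* 5, 1999.

## Appendix A. Proofs

### Proof of Lemma 1

The function $p$ is continuous on $\mathcal X$. Indeed, if $0\in\mathcal X$ then $b\ne0$, and every $z_k$ tends to $\operatorname{sign}(b)\cdot\infty$ at the origin.

If $p(x)>\theta$ for some $x\in\mathcal X_\star$, a small step from $x$ toward $x^\circ$ gives a feasible point of cost below $Z^\star$. So $p\le\theta$ on $\mathcal X_\star$, with equality exactly at the optimal solutions.

The origin is not in $\mathcal Y$. This follows from $p(0)=1$ if $b>0$, from Assumption 1 if $b=0$, and from the definition of $\mathcal Y$ if $b<0$. A point of $\mathcal X_\star$ with $p>1/2$ is nonzero and has some $z_k>0$, so $\mathcal Y$ and $\mathcal X_\star$ agree near it.

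If (3) fails, there are $x_i\in\mathcal Y$ with $Z^\star-c^\top x_i>i(\theta-p(x_i))$. Then $p(x_i)\to\theta$, and we may assume that $x_i$ converges to an optimal solution $x^\star$. Take $y$ from Assumption 3. There is $a>0$ such that, for all large $i$,

$$p(x_i+\lambda(y-x_i))\ge p(x_i)+a\lambda\qquad(0\le\lambda\le a).$$

The choice $\lambda=(\theta-p(x_i))/a$ gives a feasible point. Hence $Z^\star-c^\top x_i=O(\theta-p(x_i))$, a contradiction. ∎

### Proof of Proposition 1

**Lower bound.** Let $\varepsilon$ be small, and suppose that $Z(\Psi)\ge Z^\star-\varepsilon$, where each $\Psi_k$ has at most $N$ pieces. Let $I$ be an interval on which $g_k\le\varepsilon$ and $|\Phi''|\ge m>0$.

For $s\in I$, choose $x\in\mathcal Y$ with $z_k(x)=s$ and $p(x)\ge\theta-\varepsilon$. Put

$$\tilde x=x+\frac{2\varepsilon}{Z^\star-c^\top x^\circ}(x^\circ-x).$$

Then $\tilde x\ne0$ and $c^\top\tilde x\le Z^\star-2\varepsilon$, so $\tilde x$ violates the inequality in (2). The functions $p$ and $z_k$ are Lipschitz near $\mathcal Y$, and every $\Psi_l-\Phi$ is nonnegative. Thus $\tilde s=z_k(\tilde x)$ satisfies

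$$|\tilde s-s|\le C\varepsilon,\qquad 0\le(\Psi_k-\Phi)(\tilde s)\le\frac{\theta-p(\tilde x)}{w_k}\le C\varepsilon. \tag{14}$$

The function $\Psi_k$ is affine on an open subinterval of $I$ of length $\ell\ge|I|/N$. Suppose that $\ell\ge16C\varepsilon$. Apply (14) at relative positions $1/8$, $1/2$ and $7/8$ of this subinterval. We obtain three points in it, at least $\ell/4$ apart, at which $\Psi_k-\Phi$ lies in $[0,C\varepsilon]$.

The second divided difference of $\Psi_k-\Phi$ at these points has absolute value at most $16C\varepsilon/\ell^2$. By the mean value theorem, its absolute value is at least $m/2$. So $\ell=O(\sqrt{\varepsilon/m})$. The same bound holds if $\ell<16C\varepsilon$, since $m\le1$. Hence

$$N\ge a|I|\sqrt{m/\varepsilon}. \tag{15}$$

If $g_k$ has infinitely many zeros, take for $I$ a fixed compact interval of zeros that does not contain $0$. Then (15) gives $N\ge a\varepsilon^{-1/2}$.

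Otherwise, let $s^\star$ and $\omega$ attain the maximum in (5), and write $\nu=\nu(s^\star)$. Take $I=s^\star\pm[h,2h]$ on the corresponding side, where $h$ is a small constant times $\varepsilon^{1/\omega}$. Since $\Phi''(s)=-s\phi(s)$, we can take $m=ah^{\nu-2}$. Then (15) gives $N\ge a\varepsilon^{\nu/(2\omega)-1/2}=a\varepsilon^{-\gamma}$.

**Upper bound.** The function $\bar\Phi$ of PWL-O is continuous, equals $\Phi$ at the breakpoints, and is at most $1/2$ on the negative axis. On a cell $I$ between consecutive breakpoints, its error is at most $|I|^2\max_I|\Phi''|$. With all $\Psi_k=\bar\Phi$, every feasible point of (2) of cost at most $Z^\star$ lies in $\mathcal Y$. So (2) has an optimal solution $\bar x\in\mathcal Y$.

Start from the breakpoints $-1,0,1$ and repeat the following steps.

1. Compute $\bar x$. Stop if $p(\bar x)\ge\theta-\tau$.
2. Choose $k$ maximizing $(\bar\Phi-\Phi)(z_k(\bar x))$, and put $s=z_k(\bar x)$.
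3. If $s$ lies beyond the outermost breakpoints, add the next integer on that side. Otherwise bisect the cell containing $s$.

By (3), the gap at termination is at most $C\tau$, so we take $\tau=\varepsilon/C$. Let $M$ be a positive integer that bounds all $|z_k|$ on $\mathcal Y$. At most $2M$ integers are added.

The error at $s$ is at least the weighted mean of the $K$ errors, which is at least $\theta-p(\bar x)$. Every bisected cell is therefore a dyadic interval $I\subset[-M,M]$ with

$$|I|^2\max_I|\Phi''|\ge\max\{\tau,g_k(s)\}\qquad\text{for some }k\text{ and }s\in I. \tag{16}$$

In particular $|I|\ge\sqrt\tau$. No cell is bisected twice, so there are $O(\tau^{-1/2})$ bisections. This settles the case $\gamma=1/2$.

Now suppose that all zero sets are finite. Assign each bisected cell to the zero $s^\star$ of $g_k$ nearest to $s$. Let $\bar\omega$ be the largest of $\nu=\nu(s^\star)$ and the orders of $g_k$ at $s^\star$. By (T3) near $s^\star$, and by lower semicontinuity and compactness elsewhere, $g_k(s)\ge a|s-s^\star|^{\bar\omega}$.

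There are $O(1)$ cells of each length with $\operatorname{dist}(s^\star,I)<|I|$, and hence $O(\ln(1/\tau))$ such cells in total. Any other cell assigned to $s^\star$ has $\operatorname{dist}(s^\star,I)\in[\rho,2\rho)$ for an integer power of two $\rho\le2M$. It lies within distance $4\rho$ of $s^\star$, so $\max_I|\Phi''|=O(\rho^{\nu-2})$. By (16),

$$|I|\ge a\rho^{1-\nu/2}\max\{\tau,\rho^{\bar\omega}\}^{1/2}.$$

An interval of length $8\rho$ contains at most $16\rho/\ell$ dyadic intervals of length at least $\ell$. The number of these cells is therefore

$$O\Big(\sum_\rho\rho^{\nu/2}\max\{\tau,\rho^{\bar\omega}\}^{-1/2}\Big).$$

Split the sum at $\rho=\tau^{1/\bar\omega}$. It is $O(\tau^{\nu/(2\bar\omega)-1/2})$ if $\bar\omega>\nu$, and $O(\ln(1/\tau))$ if $\bar\omega=\nu$. Summing over the finitely many zeros completes the proof. ∎

### Proof of Theorem 3(b)

Two components are never balanced, so all zero sets are finite by Theorem 1. By (5), it suffices to show that every order $\omega>2$ is $O(n)$. By symmetry, let $\omega$ be an order of $g_1$ at $s^\star$. We work on the corresponding one-sided neighborhood of $s^\star$ and shrink it when needed.

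**Step 1: removing $\Phi$.** Let $\zeta(s)=\max\{z_2(x):x\in\mathcal Y,\ z_1(x)=s\}$. This function is semialgebraic, and we may assume that it is analytic. Differentiating $g_1=\theta-w_1\Phi(s)-w_2\Phi(\zeta)$ gives

$$-\frac{w_2\phi(\zeta)\zeta'}{\phi(s)}=w_1+\frac{g_1'}{\phi(s)}.$$

By (T3), $|g_1'|=\Theta(|s-s^\star|^{\omega-1})$ and $|g_1''|=\Theta(|s-s^\star|^{\omega-2})$. In particular $\zeta'<0$, and we may assume that $s$ and $\zeta(s)$ are nonzero. Taking logarithmic derivatives yields

$$\Lambda:=s-\zeta\zeta'+\frac{\zeta''}{\zeta'}=\frac{g_1''+sg_1'}{w_1\phi(s)+g_1'},\qquad|\Lambda|=\Theta(|s-s^\star|^{\omega-2}). \tag{17}$$

Put $q_1=s^2$ and $q_2=\zeta^2$, and let a dot denote differentiation with respect to $q_1$. Since $\zeta'=s\dot q_2/\zeta$,

$$s\Lambda=1+q_1\Big(1-\dot q_2-\frac{\dot q_2}{q_2}+\frac{2\ddot q_2}{\dot q_2}\Big). \tag{18}$$

We will bound the order to which this algebraic function can vanish.

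**Step 2: stationarity.** By (T2), choose a semialgebraic analytic arc $x(s)$ of maximizers in the definition of $\zeta$. We may assume that it lies in the relative interior of one face $\mathcal F$ of $\mathcal X_\star$, and that $p(x(s))>1/2$. We have $\nabla z_1^\top x'=1$. By Lemma 1 and the Lagrange multiplier rule, $\nabla z_2=\zeta'\nabla z_1$ on vectors parallel to $\mathcal F$.

If $b=0$, let $L=\operatorname{span}\mathcal F$ and $m_k=-\mu_k^\top x$. If $b\ne0$, append a coordinate $x_0$, and let $L=\operatorname{span}(\mathcal F\times\{1\})$ and $m_k=bx_0-\mu_k^\top x$. In both cases put $v_k=x^\top\Sigma_kx$. The space $L_0=L\cap\ker m_1\cap\ker m_2$ has dimension at most $n$, and $v_1$ is positive definite on it.

The functions $u_k=v_k/m_k^2$ are homogeneous of degree zero and equal $1/q_k$ on the arc. Their gradients on $L$ are thus nonzero and parallel along the arc. Rescale the arc to $\hat x(s)\in L$ with $m_1=1$, and put $t=m_2(\hat x)\ne0$. There is a semialgebraic function $\lambda(s)\ne0$ with $\nabla u_1+\lambda t^2\nabla u_2=0$ on $L$. Equivalently,

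$$\nabla(v_1+\lambda v_2)=2u_1\nabla m_1+2\lambda tu_2\nabla m_2\quad\text{on }L. \tag{19}$$

So $\hat x$ is a stationary point of $v_1+\lambda v_2$ on $L\cap\{m_1=1,\ m_2=t\}$, with value $u_1+\lambda t^2u_2$. We may assume that each of $\lambda$ and $t$ is either constant or has nonzero derivative.

**Step 3: a curve of small degree.** Call a polynomial in two variables *admissible* if it has degree $O(n)$ in the first variable and $O(1)$ in the second. We show that, in suitable coordinates, a nonzero admissible polynomial $Q$ vanishes on the arc, and $u_1,u_2$ are quotients of admissible polynomials on the arc.

*Case 1: $\lambda$ is nonconstant.* Use the coordinates $(\lambda,t)$. The determinant $D(\lambda)$ of $v_1+\lambda v_2$ on $L_0$ has degree at most $n$, and $D(0)\ne0$. So we may assume that $D\ne0$ on the arc. Choose $e(t)\in L$, affine in $t$, with $m_1=1$ and $m_2=t$ for the values of $t$ on the arc. If $t$ is nonconstant, this is done by interpolating two points of the arc, and it then works for all real $t$.

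By Cramer's rule, the stationary point on $e(t)+L_0$ is $X(\lambda,t)/D(\lambda)$, where $X$ has admissible entries that are affine in $t$. This gives the required form of $u_1$ and $u_2$. If $t\equiv t_0$, take $Q=t-t_0$.

If $t$ is nonconstant, the stationary value is $V(\lambda,t)=\sum_{i=0}^2V_i(\lambda)t^i$, with rational functions $V_i$. On the arc, stationarity and (19) give $\partial_\lambda V=t^2u_2$ and $\partial_tV=2\lambda tu_2$. Hence the admissible polynomial

$$Q=D^3\,(2\lambda\,\partial_\lambda V-t\,\partial_tV)$$

vanishes on the arc. If $Q$ were identically zero, then $2\lambda V_i'=iV_i$ for each $i$. Since the $V_i$ are rational, this forces $V=\kappa_0+\kappa_2\lambda t^2$ with constants $\kappa_0,\kappa_2$. Then $u_2=\kappa_2$ on the arc, contradicting $\zeta'<0$.

*Case 2: $\lambda\equiv\lambda_0$.* Take $Q=\lambda-\lambda_0$. A quadratic function on an affine space has the same value at all of its stationary points. If $t$ is constant, $u_1+\lambda_0t^2u_2$ is therefore constant, and we use the coordinates $(\lambda,u_1)$.

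If $t$ is nonconstant, affine interpolation of two points of the arc gives a stationary point for every $t$. The stationary value is thus a polynomial $V(t)$ of degree at most two. Differentiating along the arc and using (19) gives $V'(t)=2\lambda_0tu_2$. Together with $V(t)=u_1+\lambda_0t^2u_2$, this expresses $u_1$ and $u_2$ as rational functions of $t$ of bounded degree. We use the coordinates $(\lambda,t)$.

**Step 4: counting zeros.** Call the two coordinates $(\lambda,t)$ in all cases. Replace $Q$ by an irreducible complex factor that vanishes on the arc. Let $\Gamma$ be the compact Riemann surface of the curve $Q=0$.

Counted with multiplicity, $\lambda$ has at most $\deg_tQ=O(1)$ poles on $\Gamma$, and $t$ has at most $\deg_\lambda Q=O(n)$. Every admissible polynomial thus has $O(n)$ poles. A nonzero meromorphic function on $\Gamma$ has as many zeros as poles. So a quotient of admissible polynomials, neither of which vanishes identically on $\Gamma$, has $O(n)$ zeros.

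Let $\mathcal D=(\partial_tQ)\partial_\lambda-(\partial_\lambda Q)\partial_t$. On the curve, $\dot q_2=\mathcal Dq_2/\mathcal Dq_1$ and $\ddot q_2=\mathcal D\dot q_2/\mathcal Dq_1$. By (18), $s\Lambda$ is a quotient of admissible polynomials. By (17), it is not identically zero. Each of its zeros on $\Gamma$ therefore has multiplicity $O(n)$.

Take a sequence $s\to s^\star$ along which the corresponding points of $\Gamma$ converge, and let $\chi$ be a local coordinate centered at the limit. The meromorphic function $q_1-(s^\star)^2$ vanishes there, so $|s-s^\star|=O(|\chi|^{1/2})$ along the sequence. By (17), $|s\Lambda|=O(|\chi|^{(\omega-2)/2})$. Thus $s\Lambda$ has a zero of multiplicity at least $(\omega-2)/2$, and $\omega=O(n)$. ∎
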